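\documentclass[a4paper]{article}

\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rt}{\mathrm{root}}

\title{Every Hard Tree for UCT, AlphaGo and Variants\\ Contains a $D$-chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a converse to the lower bounds of \citet{coquelin2007} and \citet{orseau2024} for the $D$-chain environment.
Take any binary tree of depth $D$, and let $\kappa$ be the length of the longest chain embedded along an optimal path.
Then Polynomial UCT and AlphaZero's search reach an optimal leaf within $\exp_2(\exp_2(\kappa+O(\log D)))$ trajectories, and UCT within a tower of $\kappa+1$ exponentials of $O(D^2)$.
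This needs no assumption on the reward gaps, and holds with high probability under noise.
We also determine, tree by tree, how slow the search can be made by a bad policy prior.
For deterministic rewards with gaps at least $2^{-D}$ and priors at least $4^{-D}$, the answer is $\exp_2(\exp_2(\sigma+O(\log D)))$, or a tower of height $\sigma+O(1)$ for UCT.
Here the \emph{trap depth} $\sigma\le\kappa$ depends only on the shape of the tree and the order of its rewards.
\end{abstract}

\section{Introduction}

The $D$-chain makes UCT \citep{kocsis2006}, its polynomial variant and the search of AlphaZero \citep{silver2017} super-exponentially slow \citep{coquelin2007,orseau2024}.
Can anything else make them that slow?
The upper bounds we know of do not say.
They are asymptotic \citep{kocsis2006}, or they change the bonus or the algorithm \citep{coquelin2007,shah2019,orseau2024rerooting}.

We first define chains and traps in an arbitrary tree.
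We then show that the recurrence behind the known lower bounds holds in reverse along some embedded chain.
This gives upper bounds for Polynomial UCT and AlphaZero (Theorem~\ref{thm:poly}) and for UCT (Theorem~\ref{thm:uct}).
We end with a matching lower bound for every tree (Theorem~\ref{thm:lower}).

\section{Chains and traps}

An environment is a finite rooted tree with depth $D$ and $N$ nodes.
Each visit to a leaf $z$ returns an independent reward in $[0,1]$ with mean $r_z$.
We assume that the means are not all equal.
We write $r_\star$ for the largest mean and $\Delta$ for the smallest nonzero difference between two means.
A node counts as being below itself, and as its own ancestor.

\begin{definition}
A \emph{chain} leading to a leaf $y$ is a sequence of leaves $z_1,\dots,z_k$ with $r_y>r_{z_1}>\dots>r_{z_k}$, whose paths leave the path to $y$ at strictly increasing depths.
The \emph{chain number} $\kappa$ is the length of the longest chain leading to an optimal leaf $y$, minimised over $y$ if there are several.
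\end{definition}

Keeping only the paths to $y,z_1,\dots,z_k$ and contracting forced moves leaves a $k$-chain environment, up to an increasing change of the rewards.

\begin{definition}
Let $z$ be a leaf below a node $v$.
The pair $(v,z)$ is a \emph{trap}, or \emph{$1$-trap}, if some leaf $y$ below $v$ has $r_y>r_z$.
For $k\ge2$, a trap $(v,z)$ is a \emph{$k$-trap} if for \emph{every} such $y$ there is a $(k-1)$-trap $(u,z')$ such that
\[
r_{z'}<r_z\qquad\text{and}\qquad u\text{ is an ancestor of $y$ but not of $z$.}
\]
The \emph{trap depth} $\sigma$ is the largest $k$ for which some pair $(\rt,z)$ is a $k$-trap.
\end{definition}

In words, every way of improving on $z$ goes through a subtree in which the search can get stuck on something worse than $z$.
By induction a $(k+1)$-trap is a $k$-trap, and $\sigma$ can be computed from the definition in time polynomial in $N$.
Unfolding the definition with a fixed optimal $y$ produces a chain, so $1\le\sigma\le\kappa\le D$.

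\begin{example}\label{ex}
\begin{enumerate}
\item The $D$-chain is a path of length $D$ ending in reward $1$, with an exit of reward $1-d/D$ at step $d=1,\dots,D$.
Exit $d$ forms a $(D-d+1)$-trap with its parent, so $\sigma=\kappa=D$.
\item If the means take $s$ values, then $\kappa\le s-1$.
If they are unimodal from left to right, then $\kappa\le2$, because a chain has at most one leaf on each side of the optimum.
\item Insert a new exit of reward $1-1/(2D)$ between any two consecutive exits of the $D$-chain.
Then $\kappa\ge D$, but $\sigma\le3$.
Indeed, let $z$ be an old exit.
If a new exit branches off the path from $v$ to $z$, taking it as $y$ shows that $(v,z)$ is not a $2$-trap.
Taking as $y$ the new exit that follows $z$ then shows that $(v,z)$ is never a $3$-trap (the last exit has no worse leaf at all).
So no pair is a $4$-trap.
\end{enumerate}
\end{example}

\begin{remark}
\citet{ramanujan2010} relate failures of UCT in chess to ``shallow traps'', which are moves that allow a short forced loss.
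Our notion is different.
Its role is closer to that of the depth of local minima in simulated annealing \citep{hajek1988}.
\end{remark}

\section{The search algorithms}

After $t$ trajectories from the root to a leaf, let $m_{v,t}$ be the number that went through $v$, and $X_{v,t}$ their mean reward.
Let
\[
Y_{v,t}=\frac1{m_{v,t}}\sum_{z\text{ below }v}m_{z,t}\,r_z
\]
be the same mean without the noise.
We drop $t$ when it is clear.
At a node with $n$ previous visits, the search selects a child $u$ of maximal index $B_u$, equal to $X_u$ plus the following bonus, where $m=m_u$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
 & bonus & $\varphi(n)$ & $\psi(m)$\\\hline
Polynomial UCT & $c_u\,n^{1/4}/\sqrt m$ & $n^{1/4}$ & $\sqrt m$\\
AlphaZero & $c_u\sqrt n/(m+1)$ & $\sqrt n$ & $m$\\
UCT & $c_u\sqrt{2\ln n}/\sqrt m$ & $\sqrt{1+\ln n}$ & $\sqrt m$
\end{tabular}
\end{center}
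The constants $c_u>0$ may depend on $u$, which covers policy priors.
Under \emph{zero initialisation}, an unvisited child is scored with $X_u=0$ and denominator $1$, and ties, including the first choice made at a node, go to the largest $c_u$.
Our upper bounds also allow any larger index for unvisited children, such as $+\infty$, and any tie-breaking.

Let $T_\star$ be the number of trajectories before an optimal leaf is first reached.
The regret is $R_T=\sum_z m_{z,T}(r_\star-r_z)$.
We write $\exp^{(k)}$ for the $k$-fold exponential and $\exp_2(x)=2^x$.

The functions $\varphi,\psi$ in the table let us treat the three rules together.
Put $\rho=\varphi/\psi$ and $\omega(n)=n\rho(n)$.
On $[1,\infty)$, the functions $\varphi$, $\psi$, $n/\psi(n)$ and $\omega$ are nondecreasing, $\rho$ is nonincreasing, and all five equal $1$ at $1$.
It follows that $\varphi(\lambda n)\le\lambda\varphi(n)$ for $\lambda\ge1$.

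Fix a number $L\ge\max\{16,2^D,N\}$ such that $2/L\le c_u\le L/2$ for all $u$, and put
\[
A=L^{8D}.
\]
For a visited child, the bonus is at most $2c_u\varphi(n)/\psi(m)\le L\varphi(n)/\psi(m)$.
If $n\ge2$, it is at least $\varphi(n)/(L\psi(m))$, and an unvisited child has index at least $\varphi(n)/L$.
For the upper bounds we assume that, at all times and for all visited $v$,
\begin{equation}\label{eq:noise}
|X_{v}-Y_{v}|\le L\rho(m_{v}).
\end{equation}
This is trivial for deterministic rewards.
On binary trees with $c_u$ bounded away from $0$ and $\infty$, we can then take $L=O(2^D)$, so that $A=2^{O(D^2)}$.

\begin{remark}\label{rem:noise}
With noise, the Azuma--Hoeffding inequality and a union bound show that, with probability at least $1-\delta$, we have $|X_v-Y_v|^2\le\ln(4Nm_v^2/\delta)/(2m_v)$ for all $v$ at all times.
This implies \eqref{eq:noise} for UCT and Polynomial UCT if $L^2\ge\ln(4N/\delta)$.
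For AlphaZero it implies \eqref{eq:noise} up to time $T$ if $L^2\ge\ln(4NT^2/\delta)$, and the proofs below then bound $R_T$ and $\min\{T,T_\star\}$.
\end{remark}

\section{Reversing the recurrence}

The lower bounds of \citet{orseau2024} rest on the inequality
\[
\varphi(\text{count at one level})\;\gtrsim\;\text{gap}\times\psi(\text{count at the next level}).
\]
We prove the opposite inequality, up to a factor $A$, between consecutive leaves of a chain.
The difficulty is that the mean of a subtree is a changing mixture, and need not be close to any one reward.
We therefore follow individual leaves that receive a large share of the visits.

The first lemma is the usual comparison of indices, applied along a whole trajectory.

\begin{lemma}\label{lem:index}
Suppose that trajectory $t+1$ ends at $z$ and that $M=m_{z,t}\ge1$.
Let $v\ne z$ be an ancestor of $z$, and let $n=m_{v,t}$.
Then $Y_{v,t}$ and the indices of all children of $v$ are at most $r_z+L^2\omega(n)/M$.
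\end{lemma}

\begin{proof}
Let $v=w_0,\dots,w_\ell=z$ be the path, and put $\eta=\varphi(n)/\psi(M)\le\omega(n)/M$.
All counts on the path lie in $[M,n]$.
The mean $X_{w_{i-1}}$ is an average of the means of its visited children, and $w_i$ has the largest index, so
\[
X_{w_{i-1}}\le B_{w_i}\le X_{w_i}+L\eta .
\]
By \eqref{eq:noise}, $X_z\le r_z+L\eta$ and $Y_v\le X_v+L\eta$.
Hence $B_{w_1}$ and $Y_v$ are at most $r_z+(D+2)L\eta\le r_z+L^2\eta$.
\end{proof}

We say that trajectory $t+1$ is a \emph{heavy visit to $(v,z)$ with count $M$} if it ends at $z$, the node $v\neq z$ is an ancestor of $z$, and
\[
M=m_{z,t}\ge1,\qquad m_{v,t}\le4LM .
\]
The next lemma says that a large shortfall below a level $\theta$ cannot accumulate without a heavy visit.

\begin{lemma}\label{lem:heavy}
Let $u$ be an internal node with $m=m_{u,t}\ge1$, let $\theta\le1$, and let
\[
Q=\max_{x\text{ leaf below }u}m_{x,t}(\theta-r_x).
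\]
If $Q\ge L^3\omega(m)$, then one of the first $t$ trajectories is a heavy visit to some $(u,z')$ whose count $M'\le m$ satisfies $M'(\theta-r_{z'})\ge Q/2$.
\end{lemma}

\begin{proof}
Let $s+1\le t$ be the first time at which some leaf $z'$ below $u$ has $m_{z',s+1}(\theta-r_{z'})\ge Q$.
Trajectory $s+1$ ends at $z'$.
With $M'=m_{z',s}$ we have $M'(\theta-r_{z'})\ge Q-1\ge Q/2$, so $M'\ge1$.

Put $n=m_{u,s}\le m$.
At time $s$ no leaf has reached $Q$, so $n(\theta-Y_{u,s})\le LQ$.
By Lemma~\ref{lem:index}, $M'(Y_{u,s}-r_{z'})\le L^2\omega(m)\le Q/L$.
Therefore
\[
\frac Q2\le M'(\theta-r_{z'})\le\frac{M'}{n}LQ+\frac QL ,
\]
which gives $n\le4LM'$.
\end{proof}

The main step shows that a heavy visit with a very large count is always preceded by a heavy visit to a strictly worse leaf, further along the way to any better leaf we choose.

\begin{lemma}\label{lem:main}
Suppose that trajectory $t+1$ is a heavy visit to $(v,z)$ with count $M$.
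Let $y$ be any leaf below $v$ with $r_y>r_z$.
Then at least one of the following holds.
\begin{enumerate}
\item[(a)] An earlier trajectory is a heavy visit to some $(u,z')$ with count $M'$, where $u$ is an ancestor of $y$ but not of $z$, $r_{z'}<r_z$, and
\[
\varphi(M)\le A\,(r_z-r_{z'})\,\psi(M').
\]
\item[(b)] $\varphi(M)\le A$.
\item[(c)] The leaf $y$ has been visited by time $t$, and there is $m\ge1$ with $\varphi(M)\le A\varphi(m)$ and $r_y-r_z\le A\rho(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=r_z$.
We move towards $y$ and backwards in time, through leaves $x_0=z,x_1,\dots$ different from $y$ and times $t_0=t>t_1>\cdots$.
Let $v_i$ be the deepest common ancestor of $x_i$ and $y$, and let $n_i=m_{v_i,t_i}$.
We maintain that the depth of $v_i$ strictly increases with $i$, that trajectory $t_i+1$ is a heavy visit to $(v_i,x_i)$, and that
\begin{equation}\label{eq:inv}
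r_{x_i}\le\theta+H_i\,\rho(n_i),\qquad
\varphi(M)\le L^{8i}\varphi(n_i),\qquad\text{where }H_i=4(2^i-1)L^4 .
\end{equation}
This holds for $i=0$.
We show that at step $i$ either one of (a)--(c) holds or step $i+1$ can be constructed.
Since $i\le D-1$ at every step, this proves the lemma.

All quantities are now taken at time $t_i$.
Let $n=n_i$, let $u$ be the child of $v_i$ towards $y$, and let $m=m_u$.
Put $G=H_i+2L^4$, so that $G\le2^{D+1}L^4\le2L^5$ and $H_{i+1}=2G$.
Lemma~\ref{lem:index}, heaviness and \eqref{eq:inv} give
\begin{equation}\label{eq:Bu}
B_u\le\theta+(H_i+4L^3)\rho(n).
\end{equation}
If $m=0$, then either $n=1$ or $\varphi(n)/L\le B_u\le1+G$.
In both cases $\varphi(n)\le L^8$, and (b) holds.

Suppose now that $m\ge1$, so that $n\ge2$ and
\[
B_u\ge Y_u-L\rho(m)+\frac{\varphi(n)}{L\psi(m)} .
\]
Write $m(Y_u-\theta)=S_+-S_-$, where $S_+=\sum_xm_x(r_x-\theta)^+$ and $S_-=\sum_xm_x(\theta-r_x)^+$, the sums being over the leaves below $u$.
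Multiplying \eqref{eq:Bu} by $m$ and using $\rho(n)\le\rho(m)$, we obtain
\begin{equation}\label{eq:key}
\frac{m\,\varphi(n)}{L\,\psi(m)}+S_+\;\le\;S_-+(H_i+L^4)\,\omega(m).
\end{equation}
Let $Q=\max_xm_x(\theta-r_x)$ over the same leaves, so that $S_-\le L\max\{Q,0\}$.

\medskip\noindent\emph{Case 1: $Q\ge L^3\omega(m)$.}
Then $u\ne y$, because $r_y>\theta$.
The right side of \eqref{eq:key} is at most $LQ+GQ/L^3\le3L^2Q$.
Lemma~\ref{lem:heavy} gives an earlier heavy visit to some $(u,z')$ with $M'\le m$ and $Q\le2M'(\theta-r_{z'})$.
Hence
\[
\varphi(n)\le6L^3(\theta-r_{z'})\,M'\,\frac{\psi(m)}m\le6L^3(\theta-r_{z'})\,\psi(M').
\]
The node $u$ is an ancestor of $y$ deeper than $v_0$, so it is not an ancestor of $z$.
By \eqref{eq:inv}, (a) holds.

\medskip\noindent\emph{Case 2: $Q<L^3\omega(m)$.}
The right side of \eqref{eq:key} is at most $G\omega(m)$.
Both terms on the left are nonnegative, so
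\[
\varphi(n)\le2L^6\varphi(m)\qquad\text{and}\qquad S_+\le Gm\rho(m).
\]
If $m<4L$, then $\varphi(n)\le8L^7\le L^8$ and (b) holds.
Suppose that $m\ge4L$.
By the bound on $S_+$, leaves with mean above $\theta+2G\rho(m)$ account for at most $m/2$ visits.
So some leaf $x$ below $u$ has
\[
r_x\le\theta+2G\rho(m)\qquad\text{and}\qquad m_x\ge m/(2L)\ge2 .
\]
If $x=y$, then (c) holds.
Otherwise let $x_{i+1}=x$, and let trajectory $t_{i+1}+1\le t_i$ be the latest visit to $x$.
Its count is $m_x-1\ge m/(4L)$.
Since $v_{i+1}$ is below $u$, we have $m/(4L)\le n_{i+1}\le m$, and the visit is heavy.
Finally $\rho(m)\le\rho(n_{i+1})$ and $\varphi(n)\le8L^7\varphi(n_{i+1})$, which gives \eqref{eq:inv} for $i+1$.
\end{proof}

It remains to iterate.
A \emph{descent} of length $k$ and precision $\varepsilon\in(0,1]$ is a sequence of positive integers $M_1,\dots,M_k$ such that, for some $m\ge1$,
\begin{equation}\label{eq:descent}
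\varphi(M_j)\le A\psi(M_{j+1})\quad(j<k),\qquad
\varphi(M_k)\le A\varphi(m),\qquad
\varepsilon\le A\rho(m).
\end{equation}

\begin{lemma}\label{lem:descent}
\begin{enumerate}
\item[(i)] If $2L\le T\le T_\star$, there is a descent of length at most $\kappa$ and precision $1$, and a descent of length at most $\sigma$ and precision $\Delta$, both with $T\le2LM_1$.
\item[(ii)] If $R_T>L^4\omega(T)$, there is a descent of length at most $\sigma$ and precision $\Delta$ with $R_T\le2LM_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a heavy visit to a pair $(\rt,z_1)$ with $z_1$ suboptimal, and call its count $M_1$.
In (i), take the last visit to the most visited leaf among the first $T$ trajectories.
Its count is at least $T/L-1\ge T/(2L)$.
In (ii), apply Lemma~\ref{lem:heavy} at the root with $\theta=r_\star$.
Since $R_T\le LQ$, this gives $M_1\le T$ and
\begin{equation}\label{eq:start}
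R_T\le2LM_1(r_\star-r_{z_1}).
\end{equation}
Now apply Lemma~\ref{lem:main} repeatedly, for as long as (a) holds.
This produces heavy visits to pairs $(u_1,z_1),\dots,(u_k,z_k)$ with counts $M_1,\dots,M_k$, where $u_1=\rt$.
We may choose the leaf $y$ at each step, and we do so in two ways.

\emph{Chains.}
Always take the optimal leaf $y$ that attains $\kappa$.
Then $z_1,\dots,z_k$ is a chain leading to $y$, so $k\le\kappa$.
In (i) the leaf $y$ is unvisited, so the process ends with (b).
This gives \eqref{eq:descent} with $m=\varepsilon=1$.

\emph{Traps.}
The pair $(u_1,z_1)$ is a trap but not a $(\sigma+1)$-trap.
Whenever $(u_j,z_j)$ is a trap but not an $(\ell+1)$-trap, choose a leaf $y$ for which the condition in the definition fails.
If (a) holds, then $(u_{j+1},z_{j+1})$ is a trap, because $y$ is below $u_{j+1}$ and is better than $z_{j+1}$.
By the choice of $y$ it is not an $\ell$-trap.
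This is impossible for $\ell=1$, so $k\le\sigma$.
The process ends with (b) or (c), and $r_y-r_{z_k}\ge\Delta$.
This gives \eqref{eq:descent} with $\varepsilon=\Delta$.
\end{proof}

\begin{remark}
The upper bounds also cover two common variations.

With iterative expansion, the first visit to an internal node stops there and returns an arbitrary evaluation in $[0,1]$.
Treat this as the only visit to a dummy leaf attached to the node.
There are still at most $N$ leaves, and no visit to a dummy is heavy.
In Lemma~\ref{lem:index}, each level adds an error of at most $1/M\le\eta$, and $(D+2)L+D\le L^2$.
Nothing else changes.

Also, at internal nodes we only used that $X_v\ge Y_v-L\rho(m_v)$ and that $X_v$ is at most the largest estimate among the children.
So the average may be replaced by any backup lying between the average and the maximum of the children's estimates.
\end{remark}

\section{Polynomial UCT and AlphaZero upper bounds}

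For these two rules $\psi=\varphi^2$ and $\rho=1/\varphi$.
In a descent we therefore have $A\varphi(M_j)\le(A\varphi(M_{j+1}))^2$ and $A\varphi(M_k)\le A^3/\varepsilon$.
Since $M_1\le\varphi(M_1)^4$, it follows that
\begin{equation}\label{eq:polysolve}
2LM_1\le(A\varphi(M_1))^4\le(A^3/\varepsilon)^{2^{k+1}} .
\end{equation}

We can also bound the regret without reference to $\Delta$.
Suppose that $R_T>L^4\omega(T)$, and start from the heavy visit in \eqref{eq:start}.
Iterate Lemma~\ref{lem:main} with the optimal leaf that attains $\kappa$, so that $k\le\kappa$.
Put $W_j=(r_\star-r_{z_j})\varphi(M_j)$.
Alternative (a) gives
\[
W_j\le A\,(r_\star-r_{z_j})(r_{z_j}-r_{z_{j+1}})\,\varphi(M_{j+1})^2\le AW_{j+1}^2 ,
\]
and both (b) and (c) give $W_k\le A^2$.
Hence $AW_1\le A^{3\cdot2^{k-1}}$.
Since $M_1=\omega(M_1)\varphi(M_1)$, inequality \eqref{eq:start} yields $R_T\le2LW_1\,\omega(T)\le AW_1\,\omega(T)$.
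Together with Lemma~\ref{lem:descent} and \eqref{eq:polysolve}, this proves the following.

\begin{theorem}\label{thm:poly}
On every environment, under \eqref{eq:noise}, Polynomial UCT and AlphaZero satisfy for all $T\ge1$
\begin{align*}
T_\star&\le A^{3\cdot2^{\kappa+1}}, &
R_T&\le A^{3\cdot2^{\kappa-1}}\,\omega(T),\\
T_\star&\le(A^3/\Delta)^{2^{\sigma+1}}, &
R_T&\le(A^3/\Delta)^{2^{\sigma+1}}+L^4\omega(T),
\end{align*}
where $\omega(T)=T^{3/4}$ for Polynomial UCT and $\omega(T)=\sqrt T$ for AlphaZero.
\end{theorem}

On binary trees with fixed constants $c_u$, the first bound reads
\[
T_\star\le\exp_2(\exp_2(\kappa+O(\log D))).
\]
By Remark~\ref{rem:noise}, the same holds under noise with probability $1-\delta$, for any fixed $\delta$.
(For AlphaZero, any finite $T\le T_\star$ then satisfies $\ln T=O(2^\kappa D(D+\ln\ln T))$, which has the same consequence.)
On the $D$-chain this matches the lower bound $\exp_2(\exp_2(D-O(\log D)))$ of \citet{orseau2024}, up to the logarithmic terms.

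Conversely, a tree on which $T_\star\ge\exp_2(\exp_2(k))$ contains a chain of length $k-O(\log D)$.
For example, $\exp_2(O(D^2))$ trajectories suffice for unimodal rewards, or for a bounded number of reward values.
They also suffice in Example~\ref{ex}(3), so adding \emph{more attractive} exits to the $D$-chain removes its doubly exponential cost.

\section{UCT upper bound}

For UCT, the last inequality in \eqref{eq:descent} and $1+\ln m\le2\sqrt m$ give $m\le4(A/\varepsilon)^4$.
Hence
\[
\ln M_k\le A^2(1+\ln m)\le5A^2\ln(A/\varepsilon),\qquad\ln M_j\le A^2M_{j+1}\quad(j<k).
\]
Put $\xi_j=2A^2M_j$.
Since $A\ge16^8$, we get
\[
\ln\xi_k\le A^3(1+\ln(1/\varepsilon)),\qquad\ln\xi_j\le\ln(2A^2)+A^2M_{j+1}\le\xi_{j+1}.
\]
Thus $2LM_1\le\xi_1\le\exp^{(k)}(A^3(1+\ln(1/\varepsilon)))$, and Lemma~\ref{lem:descent} gives the following.

\begin{theorem}\label{thm:uct}
Let $S=\exp^{(\sigma)}(A^3(1+\ln(1/\Delta)))$.
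On every environment, under \eqref{eq:noise}, UCT satisfies for all $T\ge1$
\[
T_\star\le\exp^{(\kappa)}(A^3),\qquad T_\star\le S,\qquad R_T\le S+L^4\sqrt{T(1+\ln T)} .
\]
\end{theorem}

On binary trees with fixed constants $c_u$, this gives $T_\star\le\exp^{(\kappa+1)}(O(D^2))$.
The depth enters only at the top of the tower, and the height is controlled by the longest chain.

\section{Matching lower bounds}

We now show that every $k$-trap can be made to hold the search, if the prior is chosen badly.
In this section rewards are deterministic, trajectories run to a leaf, and zero initialisation is used.
We take $c_u=cP_u$, where $c>0$ and the \emph{prior} $P$ is a probability distribution on the children of each node.
Let $b\ge2$ bound the number of children, and fix
\begin{equation}\label{eq:p}
0<p\le\frac{\Delta}{8bD(1+c)} .
\end{equation}
Each internal node will have one \emph{favoured} child.
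The other children have prior $p$, and the favoured one has the rest, which is at least $1/2$.
Let $f(v)$ be the leaf reached from $v$ along favoured edges.
Define $\tau_1=\lfloor1/(2p)\rfloor\ge1/(4p)$, and
\[
\tau_{k+1}=\tau_k^2\quad\text{(Polynomial UCT, AlphaZero)},\qquad
\tau_{k+1}=\lceil\exp(\tau_k)\rceil\quad\text{(UCT)}.
\]
For all three rules, $\varphi(n)<4\psi(\tau_k)$ whenever $1\le n<\tau_{k+1}$.

\begin{lemma}\label{lem:fav}
For any choice of favoured children, the first $\tau_1$ visits to an internal node go to its favoured child.
Moreover, $X_v\ge r_{f(v)}-\Delta/2$ for every visited node $v$ at all times.
\end{lemma}

\begin{proof}
Suppose that the first $n$ visits went to the favoured child and that $n+1\le\tau_1$.
Its bonus has denominator at most $n+1$, and $1/(2(n+1))\ge p$.
So its index is at least that of each unvisited sibling, and it is selected again.

Put $\gamma=b(2cp+1/\tau_1)$, so that $D\gamma\le\Delta/2$ by \eqref{eq:p}.
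We show by induction on the height $h$ of $v$ that $X_v\ge r_{f(v)}-h\gamma$.
This is clear for leaves.
For internal $v$, the favoured child has mean at least $a=r_{f(v)}-(h-1)\gamma$ from the first visit on.
Let $n=m_v$, and let $u$ be another child, with $m=m_u\ge1$.
Then $n>\tau_1$.
If $m\ge2$, then $u$ had index at least $a$ when it was last selected.
So its first $m-1$ rewards fall short of $a$ by a total of at most
\[
(m-1)\frac{2cp\,\varphi(n)}{\psi(m-1)}\le2cp\,\omega(n)\le2cpn .
\]
Including the last reward, $m(a-X_u)\le2cpn+1$, and this also holds for $m=1$.
Summing over the children gives $X_v\ge a-\gamma$.
\end{proof}

\begin{lemma}\label{lem:hold}
If $(v,z)$ is a $k$-trap, the favoured children below $v$ can be chosen so that $r_{f(v)}=r_z$ and the first $\tau_k$ visits to $v$ all return rewards at most $r_z$.
\end{lemma}

\begin{proof}
For $k=1$, favour the path to $z$ and use Lemma~\ref{lem:fav}.

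Let $k\ge2$.
Consider the nodes $u$ below $v$ that are not ancestors of $z$ and that form a $(k-1)$-trap $(u,z_u)$ with some leaf satisfying $r_{z_u}<r_z$.
Let $U$ consist of those that have no other such node as an ancestor.
By the definition of a $k$-trap, every leaf below $v$ that is better than $z$ lies below a node of $U$.
The subtrees rooted in $U$ are disjoint, and we apply the induction hypothesis to $(u,z_u)$ in each of them.
This is legitimate because the search inside a subtree depends only on the statistics of that subtree.

Now cut the subtree of $v$ at $U$.
Label each $u\in U$ by $r_{z_u}$, each remaining leaf by its reward, and each remaining internal node by the largest label of its children.
At such an internal node, favour a child with the same label.
Then every remaining node $x$ has label $r_{f(x)}$, and the label of $v$ is $r_z$.

It suffices to show that no node of $U$ receives more than $\tau_{k-1}$ of the first $\tau_k$ visits to $v$.
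Otherwise, consider the first trajectory that makes visit number $\tau_{k-1}+1$ to some $u\in U$.
Just before it, every visited remaining node has mean at most its label, by the induction hypothesis.
On the path from $v$ to $u$ there is a node $x$ with label $r_z$ whose child $x'$ on the path has label at most $r_z-\Delta$.
This child is not favoured, and we have $m_{x'}\ge\tau_{k-1}$ and $m_x<\tau_k$.
By Lemma~\ref{lem:fav}, the favoured child of $x$ has index at least $r_z-\Delta/2$.
As on the $D$-chain, the selection of $x'$ now forces
\[
\frac{2cp\,\varphi(m_x)}{\psi(\tau_{k-1})}\ge\frac\Delta2 .
\]
By \eqref{eq:p} this gives $\varphi(m_x)\ge4\psi(\tau_{k-1})$, contradicting $m_x<\tau_k$.
\end{proof}

Applying the lemma to a $\sigma$-trap at the root, we conclude as follows.

\begin{theorem}\label{thm:lower}
For every environment with deterministic rewards and every $p$ satisfying \eqref{eq:p}, there is a prior with all entries at least $p$ such that $T_\star\ge\tau_\sigma$, and hence $R_{\tau_\sigma}\ge\Delta\tau_\sigma$.
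Here $\tau_\sigma\ge(4p)^{-2^{\sigma-1}}$ for Polynomial UCT and AlphaZero, and $\tau_\sigma\ge\exp^{(\sigma-1)}(1/(4p))$ for UCT.
\end{theorem}

Taking $p=4^{-D}$ here and $L=O(4^D)$ in Theorems~\ref{thm:poly} and~\ref{thm:uct} gives the characterisation.

\begin{corollary}\label{cor}
Fix $c$, and let $D$ be large enough.
Take any binary tree of depth $D$ with deterministic rewards and $\Delta\ge2^{-D}$.
Let $T_{\max}$ be the largest value of $T_\star$ over priors with all entries at least $4^{-D}$.
Then, with constants depending only on $c$,
\begin{align*}
2^\sigma\,\Omega(D)&\le\log_2T_{\max}\le2^\sigma\,O(D^2)&&\text{for Polynomial UCT and AlphaZero,}\\
\exp^{(\sigma)}(\Omega(D))&\le T_{\max}\le\exp^{(\sigma+1)}(O(D^2))&&\text{for UCT.}
\end{align*}
\end{corollary}

\begin{remark}
The lower bound chooses the prior.
For one fixed prior, such as the uniform one, we prove only the upper bounds.
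We also leave open the gap between $D$ and $D^2$ in Corollary~\ref{cor}, and we make no claim about chance nodes or two-player games.
\end{remark}

Deep traps occur even in problems that do not look deceptive.
In OneMax, the search takes $D$ actions in $\{1,2\}$, and the reward is the fraction of them equal to $1$.
Action $1$ is better at every node, whatever fixed sequence of actions follows, and all exits from the optimal path have the same optimal value.

Let $v$ have height $h$, and let $z$ be reached from $v$ by taking action $2$ exactly $j\ge1$ times and then always action $1$.
We claim that $(v,z)$ is a $k$-trap if $h\ge j+2(k-1)$.
This is clear for $k=1$.
For $k\ge2$, the path from $v$ to any better leaf $y$ first takes action $1$ at some step $i\le j$, and arrives at a node $u$ that is not an ancestor of $z$.
From $u$, take action $2$ exactly $j'=j-i+2$ times and then always action $1$.
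The resulting leaf $z'$ is worse than $z$, since its path from $v$ uses action $2$ a total of $j+1$ times.
As $h-i\ge j'+2(k-2)$, the pair $(u,z')$ is a $(k-1)$-trap by induction, which proves the claim.

Thus OneMax has $\sigma\ge\lceil D/2\rceil$.
By Theorem~\ref{thm:lower}, a prior with entries at least $1/(16(1+c)D^2)$ can make AlphaZero doubly exponentially slow on it.
With $D=20$ and $c=4$ we get $T_\star\ge8000^{512}>10^{1998}$, on a tree with about a million leaves.

\end{document}
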